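# Growth curves: optimal rates for the common curve at every level of measurement error

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the estimation of the common curve in the two-stage nonparametric growth model. Each of $J$ individuals is measured at $n\ge2$ independent random times, whose density is bounded above and below. The common curve has Hölder smoothness $\alpha\ge2$, and the individual components have an integer number $\beta\ge2$ of derivatives with bounded variances. We find the minimax rates in $L_1$, in $L_2$ and, under sub-Gaussian tails, in $L_\infty$. They hold up to constants, uniformly in $J$, in $n$ and in the level $\sigma\in[0,1]$ of the measurement error.

For small $\sigma$ these rates are faster than the usual ones. Without measurement error, three measurements per individual give the rate $J^{-1/2}$ in all three norms. Two measurements give exactly $(\log J/J)^{1/2}$ in $L_1$ and $L_2$, and $J^{-1/2}\log J$ in $L_\infty$.

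*AMS Subject Classification:* Primary 62G08; secondary 62C20, 62R10

*Key words:* Growth curves; measurement error; minimax rates; nonparametric mixed effects model; random design

## 1. Introduction

Repeated measurements of height are dispersed for two reasons: children differ from one another, and each reading is slightly wrong. Boularan, Ferré and Vieu (1994) described such data by the model

$$Y=m_1(T)+m_2(T)+\varepsilon, \tag{1.1}$$

where the age $T$ is random, $m_1$ is common to the population, and $m_2$ is a centred random curve attached to the individual. They estimated $m_1$ by kernel smoothing of the $N$ pooled measurements of $J$ individuals. For twice differentiable curves, a bandwidth $h$ and a weight function $w$, their Theorem 1(i) reads

$$\sup_t|\hat m_1(t)-m_1(t)|w(t)=O(h^2)+O\Big(\sqrt{\frac{\log N}{Nh}}\Big)+O\Big(\sqrt{\frac{\log\log J}{J}}\Big)\quad\text{a.s.} \tag{1.2}$$

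Their Theorems 2(i) and 3(i) are the $L_1$ and $L_2$ analogues. If the number $n$ of measurements per individual is bounded, the best rate given by (1.2) is $(\log J/J)^{2/5}$.

These results have since been much developed. Li and Hsing (2010) and Zhang and Wang (2016) obtained uniform rates for general sampling frequencies. Cai and Yuan (2011) showed that, for smoothness $\alpha$, the optimal squared $L_2$ error is $N^{-2\alpha/(2\alpha+1)}+J^{-1}$. Berger, Hermann and Holzmann (2024) found the optimal uniform rate for a common fixed design. Recent minimax results are those of Gupta and Sriperumbudur (2026), Patilea and Saidi (2026) and Chang and Hu (2026). The usual conclusion is that sparse data allow only a nonparametric rate.

There is a gap behind this conclusion. The variance of a pooled smoother depends on the total dispersion $\operatorname{Var}m_2(t)+\sigma^2$, where $\sigma^2$ is the error variance. The usual lower bounds come from the error alone, with $\sigma$ fixed and positive; Patilea and Saidi, for instance, bound it away from zero. The two agree only when these dispersions are comparable, whereas for heights one is counted in centimetres and the other in millimetres. For a single regression curve the dependence on $\sigma$ is known (DeVore et al., 2025). For the model (1.1) we know of no such result, even at $\sigma=0$. Belhakem (2026) leaves the sparse noiseless case open in the related problem of covariance estimation.

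We close this gap for the common curve, under the conditions of Section 3. Suppose that $m_2$ has $\beta\ge2$ derivatives and put $q=\min(\beta,n-1)$. We show that the total dispersion must be replaced by

$$\tau^2=\tau^2(\sigma)=\sigma^2+\frac{\sigma n^{-q}}{\log^{q-1}\{e+1/(\sigma n^q)\}},\qquad \tau(0)=0, \tag{1.3}$$

and that a further logarithmic term appears exactly when $n=2$. In particular, for $\sigma=0$, a fixed $n\ge3$ and sub-Gaussian curves, a suitable estimate satisfies (1.2) without its first two terms. For fixed $\sigma>0$ our rates reduce to the known ones.

The reason is that random times occasionally fall close together. Given $q$ neighbouring measurements of the same individual, $m_2$ can be interpolated with an error of the order of the product of the $q$ distances, and then subtracted. We keep the measurements for which this product is small.

Two earlier ideas are used. Correcting a response by the residuals of the same individual is due to Wang (2003), who improved in this way the variance constant of kernel estimates. The mean diagonal entry of the inverse covariance matrix governs her variance, and it also governs our lower bound. Estimating fine details from small differences on few curves is the principle of multilevel Monte Carlo (Heinrich and Sindambiwe, 1999), where the evaluation points can be chosen. Here they cannot.

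The estimates are defined in Section 2 and the results are stated in Section 3. Section 4 spells them out for twice differentiable curves. All proofs are in Section 5.

## 2. Multilevel estimates

We observe the times $t_i^j\in[0,1]$ and

$$Y_i^j=m_1(t_i^j)+m_2^j(t_i^j)+\varepsilon_i^j,\qquad i=1,\dots,n,\quad j=1,\dots,J,$$

with $n\ge2$, $J\ge3$ and $N=nJ$. The construction uses a real $\alpha\ge2$, an integer $\beta\ge2$, a bound $L\ge1$ and a level $\sigma\in[0,1]$, whose meaning is fixed in Section 3. Put

$$q=\min(\beta,n-1),\qquad \bar\sigma=\max(\sigma,J^{-3/10}),\qquad D=\lceil\max(\alpha,\beta)\rceil .$$

Thus $q=1$ if and only if $n=2$.

A *cell of level* $l$ is a dyadic subinterval of $[0,1]$ of length $2^{-l}$. Let $P_l$ be the orthogonal projection of $L_2[0,1]$ onto the functions that are polynomials of degree at most $D$ on each such cell, as in Alpert (1993). Put $Q_0=P_1$, and $Q_l=P_{l+1}-P_l$ for $l\ge1$. For $l\ge1$, the operator $Q_l$ acts separately on each cell of level $l$ and annihilates polynomials of degree at most $D$ there. We use only the levels $l\le l_0$, where $l_0$ is the largest integer with $2^{l_0}\le J^{1/4}$.

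The *bins* are the dyadic intervals of length $b$, where $J^{-3/5}/2<b\le J^{-3/5}$. A *regressogram* on a partition is the step function equal to the average response on each interval, and to zero on empty intervals.

**First stage.** Take the first measurement of each of the first $\lfloor J/2\rfloor$ individuals. Split these into $\lceil\log^2J\rceil$ blocks of equal size, discarding the remainder. In each block compute the regressogram on $\lceil J^{1/3}\rceil$ equal intervals, and let $\tilde m$ be the pointwise median of the results. This is the median-of-means device of Nemirovsky and Yudin (1983).

**Second stage.** Only the other individuals are used now. Let $\hat g_0$ be the regressogram, on the bins, of their first measurements. For $1\le l\le l_0$ put

$$\nu=\min\Big(2^l,\Big\lfloor\frac n{q+1}\Big\rfloor\Big),\qquad G=\Big\lfloor\frac n{(q+1)\nu}\Big\rfloor,\qquad x=\bar\sigma\nu^q,\qquad y=\nu2^{-l}\le1 .$$

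From the indices $1,\dots,n$ of each individual form $G$ disjoint *groups*, in a fixed way. Each group consists of $q+1$ disjoint sets $A_0,\dots,A_q$ of $\nu$ indices.

Consider a group and a cell $I$ of level $l$. For $a=1,\dots,q$, the *node* $s_a$ is the time indexed in $A_a$ that is nearest to the centre of $I$. Let $d_a$ be its distance to the centre and $\rho_a=4L\nu d_a$. The nodes are *suitable* if

$$4^{-q}y\le\rho_1,\qquad 2\rho_a\le\rho_{a+1}\ \ (a<q),\qquad \rho_q\le1,\qquad \rho_1\cdots\rho_q\le x+y^q. \tag{2.1}$$

There is one exception. If $n=2$, the levels $l\ge1$ with $2^{-l}\ge\bar\sigma$ are called *special*. At these levels $A_0=\{1\}$ and $A_1=\{2\}$, and the node is suitable when it lies in the sibling of $I$, that is, in the other half of its parent cell.

A group is *retained* for $I$ if its nodes are suitable and some time indexed in $A_0$ lies in $I$. Let $(T,Y)$ be the measurement with the smallest such index. Let $\lambda_1,\dots,\lambda_q$ be the Lagrange polynomials of the nodes, and $Y(s_a)$ the response at $s_a$. The corrected response is

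$$Z=Y-\sum_{a=1}^q\lambda_a(T)\{Y(s_a)-\tilde m(s_a)\}. \tag{2.2}$$

On $I$, define $\hat g_l$ as the regressogram, on the bins, of the pairs $(T,Z)$ of the retained groups.

Finally, for a resolution $k\le l_0+1$, the estimate is

$$\hat m_1=\sum_{l=0}^{k-1}Q_l\hat g_l,\quad\text{truncated to }[-L,L]. \tag{2.3}$$

## 3. Asymptotic properties

The pairs $(t_i^j,\varepsilon_i^j)$ are i.i.d., and independent of the i.i.d. curves $m_2^j$. The times have an unknown density $f$, on which we impose only

$$1/L\le f\le L\quad\text{on }[0,1]. \tag{3.1}$$

With $p=\lceil\alpha\rceil-1$, the common curve satisfies

$$\max_{0\le a\le p}\|m_1^{(a)}\|_\infty\le L,\qquad |m_1^{(p)}(s)-m_1^{(p)}(t)|\le L|s-t|^{\alpha-p}. \tag{3.2}$$

The paths of $m_2$ have $\beta$ continuous derivatives and, for $0\le a\le\beta$ and all $t$,

$$Em_2^{(a)}(t)=0,\quad E\,m_2^{(a)}(t)^2\le L^2,\quad E(\varepsilon\mid T=t)=0,\quad E(\varepsilon^2\mid T=t)\le\sigma^2. \tag{3.3}$$

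For the $L_\infty$ results we add a tail condition, which Boularan et al. do not impose: for all real $u$,

$$Ee^{u\,m_2^{(a)}(t)}\le e^{u^2L^2/2},\qquad E(e^{u\varepsilon}\mid T=t)\le e^{u^2\sigma^2/2}. \tag{3.4}$$

No order between $\alpha$ and $\beta$, and no relation between $J$, $n$ and $\sigma$, is required.

Let $\kappa=\log J$ if $n=2$ and $\kappa=1$ if $n\ge3$. With $\tau$ as in (1.3), put

$$r_\infty=\Big(\frac{\tau^2\log J}{N}\Big)^{\frac{\alpha}{2\alpha+1}}+\frac{\kappa}{\sqrt J},\qquad r_2=\Big(\frac{\tau^2}{N}\Big)^{\frac{\alpha}{2\alpha+1}}+\sqrt{\frac\kappa J}.$$

Let $k(r)$ be the least integer $k\ge1$ with $2^{-k\alpha}\le r$. Both rates are at least $J^{-1/2}$, so $k(r)\le l_0+1$ for both. The positive constants $c$ and $C$ depend only on $\alpha$, $\beta$ and $L$. Norms are taken over the whole of $[0,1]$.

**Theorem 1.** (i) *Under* (3.1)–(3.4), *the estimate* (2.3) *with* $k=k(r_\infty)$ *satisfies* $E\|\hat m_1-m_1\|_\infty\le Cr_\infty$. *Moreover, for* $1\le u\le\log J$,

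$$P\Big\{\|\hat m_1-m_1\|_\infty>C\Big(r_\infty+\sqrt{u/J}\Big)\Big\}\le e^{-u}.$$

(ii) *For every estimate* $\check m$ *there is a model satisfying* (3.1)–(3.4), *with uniform times and Gaussian* $m_2$ *and* $\varepsilon$, *in which* $E\|\check m-m_1\|_\infty\ge cr_\infty$.

**Theorem 2.** (i) *Under* (3.1)–(3.3), *the estimate* (2.3) *with* $k=k(r_2)$ *satisfies*

$$E\|\hat m_1-m_1\|_1\le\big(E\|\hat m_1-m_1\|_2^2\big)^{1/2}\le Cr_2 .$$

(ii) *For every estimate* $\check m$ *there is a model as in Theorem* 1(ii) *in which* $E\|\check m-m_1\|_1\ge cr_2$.

**Remark 1.** Assume (3.1)–(3.4) with $\sigma=0$ and a fixed $n\ge3$. For $2^d\le J<2^{d+1}$, compute the estimate from the first $2^d$ individuals. Theorem 1(i) with $u=2\log d$ and the Borel–Cantelli lemma give

$$\|\hat m_1-m_1\|_\infty=O\big(\sqrt{\log\log J/J}\big)\quad\text{a.s.}$$

Only the last term of (1.2) is left.

**Remark 2.** If individual $j$ has $n_j$ measurements, the upper bounds remain valid when all $n_j\ge n$, and the lower bounds when all $n_j\le n$. For $n>\beta$ the rates at $n$ and $2n$ have the same order. Both theorems then hold for all designs with $n\le n_j\le2n$.

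**Remark 3.** Boularan et al. estimate $m_2^j$ by a convex combination of the residuals $Y_i^j-\hat m_1(t_i^j)$. Theorem 1(i) therefore also bounds the uniform distance between that estimate, built on our $\hat m_1$, and the one built on the true $m_1$. We make no optimality claim for the individual curves.

We now turn to a data-driven choice of the smoothing, for the $L_\infty$ error. Suppose that $\alpha$ and $\sigma$ are unknown, with $2\le\alpha\le\bar\alpha$, and take $D=\lceil\max(\bar\alpha,\beta)\rceil$. In the spirit of Rice (1984), let $S$ be the average of $(Y_1^j-Y_2^j)^2$ over the first-stage individuals with $|t_1^j-t_2^j|\le J^{-3/10}$, with $S=0$ if there are none. Replace $\bar\sigma$ in Section 2 by

$$\hat\sigma=\min\{1,\max(L\sqrt S,J^{-3/10})\},$$

and put $\hat\tau=\tau(\hat\sigma)$. Call a level *safe* if it is special or if $\hat\tau^22^l/N\le2^{-l/2}/J$.

Let $m_1^*$ be the sum of $Q_l\hat g_l$ over the levels $l\le l_0$ that are safe or satisfy

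$$\|Q_l\hat g_l\|_\infty>2\theta_l,\qquad \theta_l=A\Big(\hat\tau\sqrt{2^l\log J/N}+b\Big),$$

truncated to $[-L,L]$. This is a levelwise form of wavelet thresholding (Donoho et al., 1995).

**Theorem 3.** *Assume* (3.1)–(3.4), $2\le\alpha\le\bar\alpha$ *and* $E(\varepsilon^2\mid T)\ge\sigma^2/L^2$. *There are constants* $A$ *and* $C$, *depending only on* $\bar\alpha$, $\beta$ *and* $L$, *such that* $E\|m_1^*-m_1\|_\infty\le Cr_\infty$.

## 4. An illustration

Take $\alpha=\beta=2$, the smoothness considered by Boularan et al. The variance constant in their Theorem 3(i) is proportional to the integral of $\operatorname{Var}(Y\mid T=t)\,w(t)/f(t)$. For fixed $n$ that theorem thus gives the squared $L_2$ error $J^{-4/5}$, however small $\sigma$ is. Theorem 2 gives the following optimal orders.

| Design | Minimax squared $L_2$ error |
|---|---|
| $n=2$ | $(\sigma/J)^{4/5}+(\log J)/J$ |
| $n\ge3$, $\sigma\le n^{-2}$ | $\big[\sigma/\{Jn^3\log(e+1/(\sigma n^2))\}\big]^{4/5}+1/J$ |
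| $n\ge3$, $\sigma\ge n^{-2}$ | $\{\sigma^2/(Jn)\}^{4/5}+1/J$ |

In the second line the relevant sample size is of the order $Jn^3$, the number of triples of measurements within individuals. The error enters through its standard deviation rather than its variance. For fixed $n\ge3$, the parametric order $1/J$ is attainable if and only if $\sigma=O(J^{-1/4}\log J)$.

With one measurement per individual no gain is possible, because a Gaussian random intercept then acts as ordinary regression noise. At $\sigma=0$, the optimal squared errors with one, two and three measurements are therefore $J^{-4/5}$ (Stone, 1982), $(\log J)/J$ and $1/J$. These are statements about rates; the numerical exponents of Section 2 were chosen to simplify the proofs.

## 5. Proofs of theorems

The estimates differ from $m_1$ by at most $2L$, and the rates are at least $J^{-1/2}$. In the upper bounds we may therefore assume that $J$ is large.

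We say that a random variable $U$ has *size* $v$ if it is centred with variance at most $v$. When (3.4) is assumed, we also require $Ee^{uU}\le e^{u^2v/2}$ for all $u$. Sizes add for independent variables, and their square roots add for arbitrary variables. A nonrandom conditional size is also an unconditional one.

We begin with three lemmas, all under (3.1)–(3.3).

**Lemma 1.** *With probability at least* $1-J^{-2}$,

$$\|\tilde m-m_1\|_\infty\le J^{-3/10}. \tag{5.1}$$

**Proof.** Fix a block and an interval. By Chebyshev's inequality, with probability at least $3/4$ the interval contains at least $cJ^{2/3}/\log^2J$ times and the average of $m_2+\varepsilon$ over them is at most $CJ^{-1/3}\log J$ in absolute value. Since $m_1$ is Lipschitz, the regressogram is then within $J^{-3/10}$ of $m_1$ on the interval. By Hoeffding's inequality, the probability that this fails in at least half of the blocks is at most $\exp(-\log^2J/8)$. Sum over the intervals. □

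For a cell $I$ of level $l\ge1$, let $\pi_I$ be the probability that the nodes of a group are suitable. Put $\eta=\nu^{-q}\min(1,x+y^q)$.

**Lemma 2.** (i) *For suitable nodes and* $t\in I$, *we have* $|\lambda_a(t)|\le C$ *and* $\prod_a|t-s_a|\le C\eta$.

(ii) $\pi_I\ge c\min(1,x+y^q)$.

(iii) *If* $q\ge2$, $x<1$ *and* $y\le x^{2/3}$, *then* $\pi_I\ge cx\log^{q-1}(e+1/x)$.

**Proof.** At a special level we have $\lambda_1=1$, $|t-s_1|\le2y$, $\pi_I\ge y/L$ and $x\le y$. This proves the claims there. Consider any other level.

By (2.1), $d_a\ge d_1\ge c2^{-l}$, so $|t-s_a|\le Cd_a$ on $I$. For $a\ne a'$ we have $|s_a-s_{a'}|\ge\max(d_a,d_{a'})/2$. Also $\prod_a\rho_a\le\min(1,x+y^q)$. These three facts give (i).

Let $F$ be the distribution function of the distance from one time to the centre of $I$. On $[0,1/(4L\nu)]$ we have $F\le1/(2\nu)$ and $F'\ge1/L$, so the density $\nu(1-F)^{\nu-1}F'$ of $d_a$ is at least $\nu/(2L)$. The $\rho_a$ are thus independent, with densities at least $c$ on $[0,1]$. It suffices to bound from below the volume of the set (2.1).

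For (ii), put $z=\min(1,x+y^q)^{1/q}\in[y,1]$. The set contains the box $\prod_a[4^{a-q}z/2,\,4^{a-q}z]$, whose volume is $cz^q$.

For (iii) we may assume, by (ii), that $x$ is small. Fix disjoint closed intervals $\Gamma_q<\dots<\Gamma_2$ of positive length in $[3/(4q),7/(8q)]$. For $a\ge2$ let $\rho_a=x^{\gamma_a}$ with $\gamma_a\in\Gamma_a$. Then $z=x/(\rho_2\cdots\rho_q)$ lies between $x^{5/8}$ and $x^{9/(8q)}$. For small $x$, every $\rho_1\in[z/2,z]$ gives a point of (2.1). These points have volume

$$\frac x2\prod_{a=2}^q\int\frac{d\rho_a}{\rho_a}=cx\log^{q-1}(1/x).\qquad\square$$

In the next lemma $\bar\sigma$ may be any number in $[\max(\sigma,J^{-3/10}),1]$. We write $\bar\tau=\tau(\bar\sigma)$ and

$$v_l=\bar\tau^22^l/N+2^{-l/2}/J .$$

**Lemma 3.** *Condition on first-stage data satisfying* (5.1). *There are random functions* $U_0,\dots,U_{l_0}$, *with* $U_l$ *in the range of* $P_{l+1}$, *such that the following hold.*

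(i) *With probability at least* $1-J^{-2}$, *we have* $\|Q_l\hat g_l-Q_lm_1-U_l\|_\infty\le Cb$ *for all* $l\le l_0$.

(ii) *If* $l$ *is not special,* $U_l(t)$ *has size* $Cv_l$ *for every* $t$.

(iii) *The sum of* $U_l(t)$ *over any fixed set of special levels has size* $C(\log J)/J$.

**Proof.** Fix a cell $I$ of level $l\ge1$. Write $\mathcal Lg=\sum_a g(s_a)\lambda_a$ and $e=m_1-\tilde m$. Let $p_I$ be the expectation of the polynomial $\mathcal Le$, given that the nodes are suitable. It has degree less than $q$, and $|p_I|\le CJ^{-3/10}$ on $I$ by Lemma 2(i). Hence $|p_I'|\le C2^lJ^{-3/10}\le C$ on $I$.

For a retained group, (2.2) becomes

$$Z=m_1(T)-p_I(T)+\zeta,\qquad \zeta=\zeta_1+\zeta_2+\zeta_3,$$

where

$$\zeta_1=(p_I-\mathcal Le)(T),\qquad \zeta_2=(m_2-\mathcal Lm_2)(T),\qquad \zeta_3=\varepsilon_0-\sum_a\lambda_a(T)\varepsilon_a .$$

Here $\varepsilon_0,\dots,\varepsilon_q$ are the errors of the measurements used.

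*Counts.* For a bin $B\subset I$, let $M_B$ be the number of retained groups with $T\in B$. The times of different groups are independent, and within a group the times in $A_0$ are independent of the nodes. The probability that $A_0$ has a time in $I$ and that the first such time lies in $B$ is at least $c\nu b$. Since $G\nu\ge cn$, the count $M_B$ is binomial with

$$EM_B\ge cNb\pi_I\ge cJb\bar\sigma\ge cJ^{1/10}.$$

At level $0$ the counts are binomial with mean at least $cJb$. By Chernoff's bound, with probability at least $1-J^{-2}$ we have $M_B\ge EM_B/2$ for all bins at all levels.

To a retained group $g$ with $T\in B$ give the weight

$$w_g(t)=\frac{(Q_l1_B)(t)}{M_B}\,1\{M_B\ge EM_B/2\},$$

and put $U_l=\sum_gw_g\zeta_g$ on $I$. The function $m_1-p_I$ varies by at most $Cb$ on each bin, $Q_l$ annihilates $p_I$, and the $Q_l$ are uniformly bounded on $L_\infty$. This gives (i) for $l\ge1$. As $|Q_l1_B|\le C2^lb$ and $I$ contains $2^{-l}/b$ bins, we always have

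$$\sum_gw_g(t)^2\le\frac{C2^l}{N\pi_I}. \tag{5.2}$$

Level $0$ is treated in the same way, with no polynomial $p_I$ and with $\zeta=m_2(T)+\varepsilon_0$. This gives (i), and $U_0(t)$ has size $C/J\le Cv_0$.

*The three random terms.* Given the set of retained groups and their times $T$, the weights are fixed. The nodes of these groups are independent, each set following its law conditional on suitability. So the $\zeta_1$ are independent, centred and bounded by $C\bar\sigma$.

Given all the times, the $\zeta_3$ are independent with size $C\bar\sigma^2$.

By the Hermite–Genocchi formula,

$$\zeta_2=\frac1{q!}\prod_a(T-s_a)\int m_2^{(q)}\,d\mu$$

for a probability measure $\mu$ depending only on the times. Given the times, $\zeta_2$ therefore has size $C\eta^2$, by Lemma 2(i) and Jensen's inequality. Different individuals are independent, and each supplies at most $G$ groups. By the Cauchy–Schwarz inequality and (5.2), $U_l(t)$ has size $CV$, where

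$$V=\frac{(\bar\sigma^2+G\eta^2)\,2^l}{N\pi_I}. \tag{5.3}$$

*Proof of* (ii). If $\nu=2^l$, then $y=1$, $\pi_I\ge c$, $\eta\le2^{-l}$ and $G\le n2^{-l}$. So $V\le C(\bar\sigma^22^l/N+4^{-l}/J)\le Cv_l$.

Otherwise $G=1$ and $cn\le\nu\le n$. We use Lemma 2 in four cases.

- If $x\ge1$, then $\eta\le\bar\sigma$ and $\pi_I\ge c$. So $V\le C\bar\sigma^22^l/N$.
- If $x<1$, $q\ge2$ and $y\le x^{2/3}$, then $\eta\le2\bar\sigma$. Lemma 2(iii) gives $V\le C\bar\tau^22^l/N$.
- If $x<1$, $q\ge2$ and $y>x^{2/3}$, then $x+y^q\le2y^{3/2}$. So
$$V\le C\nu^{-2q}\,\frac{x+y^q}{Jy}\le C\nu^{-2q}\,\frac{y^{1/2}}J\le C\,\frac{2^{-l/2}}J .$$
- If $x<1$ and $q=1$, then $n=2$, $\nu=1$ and $V\le C(\bar\sigma2^l+1)/J$. This is at most $C\bar\tau^22^l/N$ when $l$ is not special, and at most $C/J$ when it is.

*Proof of* (iii). Let $I_l$ be the cell of level $l$ containing $t$. The siblings of the cells $I_l$ are pairwise disjoint. Hence an individual is retained for $I_l$ at no more than one special level.

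Condition on that level, if any, and on the first time of each individual. All the weights at $t$ are then fixed. The variables $\zeta$ of different individuals are independent, with size $C(\bar\sigma^2+\eta^2)$ for the level concerned. The bounds (5.3) therefore add over the special levels. Each is at most $C/J$, and there are at most $l_0\le C\log J$ of them. □

Return to $\bar\sigma=\max(\sigma,J^{-3/10})$. Let $(r,\Lambda)$ be $(r_\infty,\log J)$ or $(r_2,1)$, and let $k=k(r)$. Then

$$\bar\tau^2\Lambda/N\le Cr^{2+1/\alpha},\qquad \bar\tau^2\Lambda2^k/N\le Cr^2. \tag{5.4}$$

The first inequality is immediate if $\bar\sigma=\sigma$. Otherwise $\bar\tau^2\le2J^{-3/10}$, and its left side is at most $CJ^{-5/4}\le C(J^{-1/2})^{2+1/\alpha}$. The second follows from $2^k\le Cr^{-1/\alpha}$.

Moreover $\sum_{l<k}Q_l=P_k$, $\|P_km_1-m_1\|_\infty\le C2^{-k\alpha}$ and $b\log J\le CJ^{-1/2}$. Truncation cannot increase the error. By Lemmas 1 and 3, outside an event of probability at most $2J^{-2}$,

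$$|\hat m_1(t)-m_1(t)|\le Cr+\Big|\sum_{l<k}U_l(t)\Big|\quad\text{for all }t. \tag{5.5}$$

**Proof of Theorem 1(i).** The supremum of a polynomial of degree $D$ on an interval is at most $C$ times its largest absolute value at $D+1$ equally spaced interior points. A union bound and Lemma 3(ii) thus give, for $l$ not special and $u\ge1$,

$$P\big\{\|U_l\|_\infty>C\sqrt{v_l(l+u)}\big\}\le2^{-l-3}e^{-u}.$$

For $u\le\log J$, (5.4) gives

$$\sum_{l<k}\sqrt{v_l(l+u)}\le C\bar\tau\sqrt{2^k\log J/N}+C\sqrt{u/J}\le C\big(r_\infty+\sqrt{u/J}\big).$$

If $n=2$, the sum over the special levels is a piecewise polynomial with at most $2J^{1/4}$ pieces. By Lemma 3(iii), its supremum is at most $CJ^{-1/2}\log J$ outside an event of probability $J^{-2}$.

Together with (5.5), and since $3J^{-2}\le e^{-u}/2$, this proves the tail bound. Integrate it up to $u=\log J$, and bound the error by $2L$ on the remaining event, whose probability is at most $1/J$. This gives the bound in expectation. □

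**Proof of Theorem 2(i).** By Lemma 3, Minkowski's inequality and (5.4), the standard deviation of $\sum_{l<k}U_l(t)$ is at most

$$C\bar\tau\sqrt{2^k/N}+C\sqrt{\kappa/J}\le Cr_2 .$$

Square (5.5) and integrate in $t$. The exceptional event contributes at most $8L^2J^{-2}$. □

**Proof of Theorems 1(ii) and 2(ii).** We use two standard facts about the Kullback divergence (see Tsybakov, 2009, Chapter 2).

- *Assouad.* Let laws be indexed by $\omega\in\{-1,1\}^M$, with divergence at most $1$ when the indices differ in one coordinate. For uniform $\omega$, any guess of a given coordinate, even a randomized one, is wrong with probability at least $1/8$.
- *Fano.* Among $M\ge16$ equally likely laws with pairwise divergences at most $(\log M)/4$, any guess is wrong with probability at least $1/2$.

The times are uniform and the errors are $N(0,\sigma^2)$. Let $\mathbf t=(t_1,\dots,t_n)$ be the times of one individual and $\Sigma$ the covariance matrix of the responses given $\mathbf t$. If $m_2$ is Gaussian and $\Sigma$ is invertible, adding $g$ to $m_1$ produces the divergence

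$$\frac J2\,\mathcal I(g),\qquad \mathcal I(g)=E\,g(\mathbf t)^\top\Sigma^{-1}g(\mathbf t). \tag{5.6}$$

It suffices to obtain each term of the rates separately.

*Step 1: the term $J^{-1/2}$.* Let $m_2^j=\xi_j$ be standard normal constants, and let $m_1$ be the constant $0$ or $J^{-1/2}$. The data are a randomization of the variables $m_1+\xi_j$, so the divergence is at most $1/2$. Assouad's bound with $M=1$ gives the lower bound $cJ^{-1/2}$ in $L_1$, hence also in $L_\infty$. Both rates are bounded, so from now on we may assume that $J$ is large.

*Step 2: the terms containing $\tau$.* Let $\sigma>0$, let $\Lambda$ be $1$ or $\log J$, and put $h=(\tau^2\Lambda/N)^{1/(2\alpha+1)}$. By Step 1 we may assume $h^\alpha\ge J^{-1/2}$.

Let $X$ be a centred stationary Gaussian process with spectral density $(1+\omega^2)^{-\beta-1}$. Its paths have $\beta$ continuous derivatives. Take

$$m_2(t)=c_0n^{-\beta}X(nt),$$

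with $c_0$ depending only on $\beta$ and small enough for (3.3) and (3.4) to hold. We claim that, if $|g|\le1$ and $g$ vanishes outside an interval $H$ of length $h$, then

$$\mathcal I(g)\le Cnh/\tau^2. \tag{5.7}$$

Put now $x=\sigma n^q$. If $x\ge1$, then $\tau^2\le2\sigma^2$, and (5.7) holds because the eigenvalues of $\Sigma$ are at least $\sigma^2$.

Let $x<1$. We first check that $nh\le C$. If $n\ge\log J$, then $nh=\tau^2\Lambda/(Jh^{2\alpha})\le2n^{-2}\log J$. If $n<\log J$, use $h\le(\log J/J)^{1/(2\alpha+1)}$.

Let $N_H$ be the number of times $t_i$ in $H$. By the Cauchy–Schwarz inequality and exchangeability,

$$\mathcal I(g)\le E\Big[N_H\sum_{i:\,t_i\in H}(\Sigma^{-1})_{ii}\Big]=nh\,E\big[N_H(\Sigma^{-1})_{11}\mid t_1\in H\big]. \tag{5.8}$$

Put $z_i=n(t_i-t_1)$. Let $\rho_1\le\rho_2\le\cdots$ be the ordered values of $\min(1,|z_i|)$ for $i\ge2$, followed by ones. Put $R=\rho_{q+1}$ and $W=\rho_1\cdots\rho_q\sqrt R$. Take a smooth function $\chi$ supported in $(-1,1)$, with $0\le\chi\le1$ and $\chi(0)=1$, and set

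$$\psi(z)=\chi(z/R)\prod_{i\ge2:\ |z_i|<R}(1-z/z_i).$$

Then $\psi(z_1)=1$ and $\psi(z_i)=0$ for $i\ge2$. The product has at most $q$ factors. By scaling, the Sobolev norm of order $\beta+1$ satisfies

$$\|\psi\|_{H^{\beta+1}}^2\le CR^{-2\beta-1}\prod_{a=1}^q(R/\rho_a)^2=CW^{-2}.$$

The last equality holds because either $q=\beta$, or $q=n-1$ and $R=1$. In both cases we also have $n^\beta\le Cn^q$.

By Fourier inversion and the Cauchy–Schwarz inequality, every $u\in\mathbb R^n$ satisfies

$$u_1^2=\Big(\sum_iu_i\psi(z_i)\Big)^2\le C\|\psi\|^2_{H^{\beta+1}}\operatorname{Var}\sum_iu_iX(z_i)\le Cn^{2q}W^{-2}\,u^\top\Sigma u .$$

Since $(\Sigma^{-1})_{11}=\sup_u u_1^2/(u^\top\Sigma u)$, which is also at most $\sigma^{-2}$, we get

$$(\Sigma^{-1})_{11}\le C\sigma^{-2}\min(1,x^2/W^2).$$

The variable $W$ is determined by the $d$ nearest neighbours of $t_1$, where $d$ is the smaller of $q+1$ and the number of $i\ge2$ with $|z_i|<1$. Sum over $d$ and over the at most $n^d$ ordered choices of their indices, dropping the constraints on the other times. Given $t_1$, each $|z_i|$ has density at most $2/n$. The other times add at most $nh\le C$ to the expectation of $N_H$. As $W$ increases with each $\rho_a$, the integrals for $d\le q$ are bounded by the one for $d=q+1$. Hence

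$$E\big[N_H(\Sigma^{-1})_{11}\mid t_1\big]\le\frac C{\sigma^2}\int_{[0,1]^{q+1}}\min\Big(1,\frac{x^2}{\rho_1^2\cdots\rho_q^2R}\Big)\,d\rho_1\cdots d\rho_q\,dR .$$

A product of $q$ independent uniform variables has density $\log^{q-1}(1/v)/(q-1)!$ on $(0,1)$. The integral over $\rho_1,\dots,\rho_q$ is therefore at most $CxR^{-1/2}\log^{q-1}(e+1/x)$, which is integrable in $R$. For $x<1$ we have

$$\sigma^{-2}x\log^{q-1}(e+1/x)\le C/\tau^2 .$$

With (5.8), this proves (5.7).

Let $g_1,\dots,g_M$, with $M=\lfloor1/h\rfloor$, be copies of $\chi$ rescaled to disjoint intervals of length $h$. For a small constant $\delta$, the functions $\delta h^\alpha\sum_a\omega_ag_a$ with $|\omega_a|\le1$ satisfy (3.2). By (5.6) and (5.7), changing one or two of the coefficients $\omega_a$ produces a divergence at most $C\delta^2\Lambda$.

For $\Lambda=1$, Assouad's bound gives an $L_1$ risk at least $ch^\alpha$. For $\Lambda=\log J$ we have $\log M\ge c\log J$. Fano's bound, applied to the functions $\delta h^\alpha g_a$, then gives an $L_\infty$ risk at least $ch^\alpha$.

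*Step 3: the logarithmic terms for $n=2$.* Adding independent errors cannot increase a divergence, so we may compute with $\sigma=0$. Let $m_2(t)=(\xi_0+\xi_1t)/2$, with $\xi_0,\xi_1$ independent standard normal. Adding $g$ to $m_1$ has the same effect as adding to $m_2$ the line that interpolates $g$ at the two times. Thus

$$\mathcal I(g)\le C\|g\|_2^2+C\iint\Big(\frac{g(s)-g(t)}{s-t}\Big)^2ds\,dt .$$

For $g(t)=\sum_{a\ge1}c_a\cos(2\pi at+\varphi_a)$, Parseval's identity and $\int v^{-2}\sin^2(\pi av)\,dv\le Ca$ give

$$\mathcal I(g)\le C\sum_a a\,c_a^2. \tag{5.9}$$

Put $K=\lfloor J^{1/(2\alpha+1)}\rfloor$.

For the $L_\infty$ bound, let $z$ range over $M=\lfloor\sqrt K\rfloor$ equally spaced points of $\mathbb R/\mathbb Z$, and put

$$g_z(t)=\frac{\delta}{\sqrt J}\sum_{a\le K}\frac{\cos2\pi a(t-z)}{a}.$$

The Hölder norms of these functions are at most $C\delta K^\alpha/\sqrt J\le C\delta$. By (5.9), the pairwise divergences are at most $C\delta^2\log K$. For $z\ne z'$, Abel summation bounds the sum of $a^{-1}\cos2\pi a(z-z')$ over $\sqrt K<a\le K$ by an absolute constant. Hence

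$$g_z(z)-g_{z'}(z)\ge\frac\delta{\sqrt J}\sum_{\sqrt K<a\le K}\frac{1-\cos2\pi a(z-z')}a\ge\frac\delta{\sqrt J}\Big(\frac12\log K-C\Big).$$

For small $\delta$, Fano's bound gives an $L_\infty$ risk at least $cJ^{-1/2}\log J$.

For the $L_1$ bound, draw independent uniform signs $\omega_a$ and put

$$g(t)=\delta\sum_{a\le K}\omega_a(Ja)^{-1/2}\cos2\pi at,\qquad s^2=(\log J)/J .$$

The Hölder norm of $g$ is at most $C\delta K^{\alpha+1/2}/\sqrt J\le C\delta$. By (5.9), changing one sign produces a divergence at most $C\delta^2$. Let $g'$ be drawn from the posterior law of $g$, conditionally independently of $g$ given the data.

For small $\delta$, Assouad's bound gives $E\|g-g'\|_2^2\ge cs^2$. Since $g'$ has the same law as $g$, Khinchine's inequality gives $E\|g-g'\|_4^4\le Cs^4$. By Hölder's inequality,

$$E\|g-g'\|_2^2\le\big(E\|g-g'\|_1\big)^{2/3}\big(E\|g-g'\|_4^4\big)^{1/3},$$

so $E\|g-g'\|_1\ge cs$. Finally, $E\|g-g'\|_1\le2E\|\check m-g\|_1$ for every estimate $\check m$. □

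**Proof of Theorem 3.** Put $\sigma_0=\max(\sigma,J^{-3/10})$. By Chernoff's bound, the average $S$ has at least $cJ^{7/10}$ terms outside an event of probability $J^{-2}$. Given the times, these terms are independent, with means at least $2\sigma^2/L^2$ and sub-exponential norms at most $C\sigma_0^2$. By Bernstein's inequality, $S$ is within $\sigma_0^2/L^2$ of its conditional mean outside a further event of probability $J^{-2}$. Then $\sigma_0\le\hat\sigma\le C\sigma_0$, and so $\hat\tau\le C\tau(\sigma_0)$.

Condition on first-stage data for which this and (5.1) hold, and apply Lemma 3 with $\bar\sigma=\hat\sigma$. As in the proof of Theorem 1(i), the sum of $U_l$ over the safe levels has expected supremum at most $C\kappa/\sqrt J$.

At the other levels $v_l\le2\hat\tau^22^l/N$. For $A$ large enough, outside an event of probability $2J^{-2}$, we therefore have Lemma 3(i) and

$$\|Q_l\hat g_l-Q_lm_1\|_\infty\le\theta_l$$

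at all these levels. Whether such a level is kept or dropped, it then contributes an error at most $3\min(\|Q_lm_1\|_\infty,\theta_l)$. Since $\|Q_lm_1\|_\infty\le C2^{-l\alpha}$, the sum of these errors is at most

$$C(\hat\tau^2\log J/N)^{\alpha/(2\alpha+1)}+Cb\log J\le Cr_\infty,$$

by the first inequality in (5.4).

The levels above $l_0$ contribute at most $CJ^{-\alpha/4}\le CJ^{-1/2}$. The remainders in Lemma 3(i) at the safe levels contribute at most $Cb\log J$, and the exceptional events at most $CJ^{-2}$. □
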